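# Clustering forces the Archimax form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a random vector clustered if the joint law of its weighted cluster extremes depends on the weights only through scale factors. Clustered Archimax models have this property. We prove a converse that needs no moment, smoothness or regular variation assumption: every non-comonotone cluster of such a vector has an Archimax copula. We also give a necessary and sufficient condition on the dependence between clusters. For pairs, and for a dense class of larger clusters, it leaves only the radial construction. These results answer a question of Hofert, Huser and Prasad on nested extreme-value copulas. A stable tail dependence function can be nested, other than by independence, if and only if it is a positive stable mixture, and all the outer functions that occur are identified. A Hüsler–Reiss model can be nested exactly when its precision matrix is a graph Laplacian. In discrete choice, one irrelevant alternative forces generalized extreme-value choice probabilities, and the independent probit model is exactly of this type.

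## 1. Introduction

Archimax copulas (Capéraà, Fougères and Genest, 2000; Charpentier et al., 2014) distort an extreme-value dependence structure by one Archimedean generator. For variables that fall into groups, such as rain gauges in several regions, Chatelain, Perreault, Fougères and Nešlehová (2022), hereafter CPFN, use the survival copula of

$$
\mathbf X=(R_1\mathbf S_1,\dots,R_K\mathbf S_K). \tag{1.1}
$$

Here the $\mathbf S_k$ are independent vectors, each determined by a stable tail dependence function (stdf), and $(R_1,\dots,R_K)$ is a positive vector independent of them. CPFN derive the attractor of this clustered Archimax copula. They find that some clusters are asymptotically independent of all the others, however the $R_k$ are coupled. This raises two questions. Is (1.1) one construction among many, or is it dictated by the idea of a cluster? Could another construction avoid the loss of extremal dependence?

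Both questions concern the validity of nested copulas

$$
C_0\{C_1(\mathbf u_1),\dots,C_K(\mathbf u_K)\}. \tag{1.2}
$$

Only the independence copula $C_0$ is compatible with all inner copulas (Genest, Quesada Molina and Rodríguez Lallena, 1995). For extreme-value copulas, (1.2) is valid exactly when

$$
\ell_0\{\ell_1(\mathbf x_1),\dots,\ell_K(\mathbf x_K)\} \tag{1.3}
$$

is a stdf. The classical example is the nested logistic, or nested Gumbel, model of McFadden (1978) and Tawn (1990). Ressel (2022) showed that its parameter constraints are necessary. Hofert, Huser and Prasad (2018, Appendix B) ask whether there are other families or a general construction, and describe the nesting of Archimax copulas as largely open.

In this paper we start from a property of (1.1) that mentions neither stdfs nor latent variables: reweighting the variables within clusters only rescales the cluster extremes. We show that this property alone produces a stdf in each cluster, and we determine how the clusters can be joined. The main tool is a compact set of polynomials attached to a cluster. It also shows that the inner and outer functions in the attractor of CPFN are the only ones that can appear in (1.3), comonotone clusters aside.

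Section 2 recalls the facts we use. Section 3 characterizes clustered vectors, Section 4 treats nested extreme-value copulas, and Section 5 applies the results to parametric families and to discrete choice. Section 6 discusses related work. Proofs are in Appendices A–C.

## 2. Preliminaries

Operations on vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ is the $i$th unit vector. A stdf is a function

$$
\ell(\mathbf x)=\mathrm E\Big(\max_{1\le i\le d}x_iW_i\Big),\qquad \mathbf x\in\mathbb R_+^d,
$$

where the $W_i$ are nonnegative with unit mean. It is comonotone if $\ell=\max$. Otherwise some bivariate margin is not comonotone, since $\mathrm E\max(W_i,W_j)=1$ forces $W_i=W_j$ almost surely. The tail dependence coefficient of a pair is $2-\ell(\mathbf e_i+\mathbf e_j)$. A copula $C$ is attracted to $\ell$ if $\{1-C(\mathbf 1-t\mathbf x)\}/t\to\ell(\mathbf x)$ as $t\downarrow0$.

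An Archimedean generator is a continuous $\psi:[0,\infty)\to[0,1]$ that decreases from $\psi(0)=1$ to $0$, strictly while it is positive. A copula of the form $C_{\psi,\ell}(\mathbf u)=\psi[\ell\{\psi^{-1}(\mathbf u)\}]$ is called Archimax.

**Definition 2.1.** A *scale function* is a continuous, nondecreasing map $h:\mathbb R_+^d\to\mathbb R_+$ that is homogeneous of order one and satisfies $h(\mathbf e_i)=1$ for all $i$. For $s>0$, put $h^{[s]}(\mathbf x)=h^s(\mathbf x^{1/s})$, and define

$$
s^*(h)=\sup\{s>0: h^{[s]}\text{ is a stdf}\},\qquad \sup\emptyset=0 .
$$

Note that $\max\mathbf x\le h(\mathbf x)\le h(\mathbf 1)\max\mathbf x$ and $(h^{[s]})^{[t]}=h^{[st]}$. We use three known facts.

**(F1)** A scale function $\ell$ is a stdf if and only if $e^{-\ell}$ is a survival function (see Gudendorf and Segers, 2010). Its mixed forward differences in $j$ distinct variables are then zero or of sign $(-1)^{j-1}$ (Ressel, 2013).

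**(F2)** For every stdf $\ell$ in dimension $d\ge2$, $(1-\ell)_+^{d-1}$ is the survival function of a positive vector $\mathbf S$ (Charpentier et al., 2014). These are the vectors in (1.1). By homogeneity, $\ell(\mathbf x)\min_iS_i/x_i\sim\mathrm{Beta}(1,d-1)$.

**(F3)** If $\ell$ is a stdf and $0<\rho<1$, then so is $\ell^{[\rho]}$. Indeed, dividing a vector with survival function $e^{-\ell}$ by an independent positive $\rho$-stable variable gives the survival function $e^{-\ell^\rho}$ (see Fougères, Nolan and Rootzén, 2009). We call $\ell^{[\rho]}$ a *stable mixture*.

By (F1) and (F3), $h^{[s]}$ is a stdf for every finite $s\in(0,s^*(h)]$. A stdf $\ell$ is a stable mixture if and only if $s^*(\ell)>1$.

## 3. Model specification and characterization

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$, where $\mathbf X_k$ takes values in $(0,\infty)^{d_k}$. For $\mathbf x_k\in\mathbb R_+^{d_k}\setminus\{\mathbf 0\}$, put $M_k(\mathbf x_k)=\min_iX_{ki}/x_{ki}$. As in CPFN, large observations correspond to small values of $\mathbf X$, so $1/M_k$ is a weighted maximum over cluster $k$.

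**Definition 3.1.** The vector $\mathbf X$ is *clustered* if there are numbers $h_k(\mathbf x_k)>0$ such that the law of

$$
\mathbf T=\big(h_1(\mathbf x_1)M_1(\mathbf x_1),\dots,h_K(\mathbf x_K)M_K(\mathbf x_K)\big)
$$

does not depend on $\mathbf x_1,\dots,\mathbf x_K$.

We rescale the components so that $h_k(\mathbf e_i)=1$, and set $h_k(\mathbf 0)=0$. Each $h_k$ is then a scale function, because $1/M_k$ is pathwise continuous, nondecreasing and homogeneous. If $\Phi$ is the survival function of $\mathbf T$, Definition 3.1 is equivalent to

$$
\Pr(\mathbf X>\mathbf x)=\Phi\{h_1(\mathbf x_1),\dots,h_K(\mathbf x_K)\}. \tag{3.1}
$$

By (F2), the vector (1.1) is clustered. We call a scale function *admissible* if it arises from a clustered vector. Every stdf is admissible, and so are the margins and the transforms $h^{[s]}$ of an admissible $h$. The main result of this section shows that all admissible functions are transforms of stdfs.

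**Theorem 3.1.** *Let $\mathbf X$ be clustered and fix $k$. Then $s^*(h_k)>0$. More precisely,*

$$
s^*(h_k)>p\quad\text{for every }p\ge0\text{ such that }\mathrm E(X_{k1}^{-p})<\infty. \tag{3.2}
$$

*If $h_k\neq\max$, the survival copula of $\mathbf X_k$ is the Archimax copula $C_{\psi,\ell}$ with $\ell=h_k^{[s]}$ and $\psi(t)=\Pr(X_{k1}^s>t)$, for any $s\in(0,s^*(h_k)]$.*

**Remark 3.1.** For $p>0$, the weak inequality $s^*(h_k)\ge p$ is immediate from $h_k^p(\mathbf x)\,\mathrm E(T_k^{-p})=\mathrm E\max_i(x_i/X_{ki})^p$. The content of (3.2) is that the inequality is strict, and that it holds at $p=0$, where no moment is available.

We next describe how clusters can be joined. Given a scale function $h$, put $H(\mathbf v)=\log h(e^{\mathbf v})$. For a box $B=(\mathbf a,\mathbf b]\subset\mathbb R^d$, let $|B|=\max_i(b_i-a_i)$ and

$$
\Delta_BF=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}F(\mathbf b_I,\mathbf a_{I^c}),\qquad \omega(B)=-\Delta_BH .
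$$

When $F$ is a survival function, $\Delta_BF$ is the probability of $B$.

**Definition 3.2.** For a box with $\omega(B)>0$, let

$$
q_B(s)=\frac{\Delta_B\,e^{s\{H-H(\mathbf a)\}}}{s\,\Delta_BH},\qquad q_B(0)=1.
$$

A *symbol* of $h$ is a pointwise limit on $\mathbb R$ of functions $q_{B_n}$ with $|B_n|\to0$. The set of symbols is denoted $\mathcal Q(h)$.

A change of variables shows that the symbols of $h^{[t]}$ are the functions $s\mapsto q(ts)$ with $q\in\mathcal Q(h)$.

**Theorem 3.2.**

*(i) If $h$ is admissible in dimension $d$, then $\mathcal Q(h)$ is a nonempty compact set of real polynomials of degree at most $d-1$ with $q(0)=1$. Moreover, $s^*(h)$ is the smallest positive zero of a symbol, or $\infty$ if there is none.*

*(ii) Let $h_1,\dots,h_K$ be admissible, and let $\Phi$ be the survival function of a vector $\mathbf T$ in $(0,\infty)^K$. The right side of (3.1) is a survival function if and only if, for all $q_k\in\mathcal Q(h_k)$,*

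$$
\boldsymbol\xi\mapsto \prod_{k=1}^Kq_k(-\mathrm i\xi_k)\;\mathrm E\Big(\prod_{k=1}^KT_k^{\mathrm i\xi_k}\Big)
$$

*is a characteristic function.*

Taking $\Phi=C_0(\psi_1,\dots,\psi_K)$ gives a necessary and sufficient condition for nesting Archimax copulas. Taking $\Phi=e^{-\ell_0}$ gives one for (1.3). Often a single symbol decides the matter. Call a stdf in dimension $d\ge2$ *saturated* if one of its symbols is

$$
\kappa_d(s)=\prod_{j=1}^{d-1}(1-s/j).
$$

**Proposition 3.1.**

*(i) A stdf that agrees on a nonempty open set with a linear form with positive coefficients is saturated. In particular, saturated stdfs are dense for pointwise convergence.*

*(ii) If $h\ne\max$ is admissible, then $s^*(h)<\infty$. If also $d=2$, then $h^{[s^*(h)]}$ is saturated.*

**Corollary 3.1.** *Let $\mathbf X$ be clustered, and suppose that for each $k$ there is $s_k>0$ such that $h_k^{[s_k]}$ is a saturated stdf. Then $(\mathbf X_1^{s_1},\dots,\mathbf X_K^{s_K})$ has the representation (1.1), and the survival copula of $\mathbf X$ is clustered Archimax. The hypothesis always holds when the clusters are non-comonotone pairs.*

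**Remark 3.2.** Some hypothesis is needed for larger clusters. If $U$ is uniform on $(0,1)$, then $(U,U,1-U)$ is a single cluster with $h(\mathbf x)=\max(x_1,x_2)+x_3$ and $s^*(h)=1$. No power of it has the form $R\mathbf S$, because $(1-t^{1/s})_+$ is never 3-monotone.

## 4. Extremal properties

From now on, clusters have at least two elements. We first identify the stdfs that can be nested.

**Theorem 4.1.** *For a stdf $\ell$, the following are equivalent.*

*(a) $\ell$ is a stable mixture.*

*(b) $\ell_0\{\ell(\mathbf x),y\}$ is a stdf for some bivariate stdf $\ell_0$ other than the sum.*

*(c) $C_0\{C_1(\mathbf u),u_0\}$ is a copula for some copula $C_1$ attracted to $\ell$ and some bivariate copula $C_0$ with*

$$
\limsup_{t\downarrow0}\{2t-1+C_0(1-t,1-t)\}/t>0 .
$$

Condition (c) assumes neither that $C_1$ is Archimax nor that $C_0$ has an attractor. Thus, in any nested copula of any depth, a block whose attractor is not a stable mixture is asymptotically independent of every variable outside it.

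We turn to the outer function. Given $\boldsymbol\rho\in(0,1]^K$ and integers $m_k\ge2$, let $\mathcal D_1=\{k:\rho_k<1\}$ and $\mathcal D_2=\{k:\rho_k=1\}$. Let $\mathcal L(\boldsymbol\rho,\mathbf m)$ be the class of stdfs

$$
\ell_0(\mathbf y)=\mathrm E\Big(\max_{k\in\mathcal D_1}\frac{y_kW_k}{b_kZ_k^{\rho_k}}\Big)+\sum_{k\in\mathcal D_2}y_k . \tag{4.1}
$$

Here the $Z_k\sim\mathrm{Beta}(1,m_k-1)$ are independent, $b_k=\mathrm E(Z_k^{-\rho_k})$, and $\mathbf W$ is any nonnegative vector with unit means that is independent of $\mathbf Z$.

**Theorem 4.2.** *In (i) and (ii), let $\ell_k=\tilde\ell_k^{[\rho_k]}$, where $\tilde\ell_k$ is a $d_k$-variate stdf and $\rho_k\in(0,1]$, and let $\mathbf d=(d_1,\dots,d_K)$.*

*(i) If $\ell_0\in\mathcal L(\boldsymbol\rho,\mathbf d)$, then (1.3) is a stdf.*

*(ii) If all the $\tilde\ell_k$ are saturated and (1.3) is a stdf, then $\ell_0\in\mathcal L(\boldsymbol\rho,\mathbf d)$.*

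*(iii) A stdf $\ell_0$ is the outer function of some stdf (1.3) without comonotone clusters if and only if $\ell_0\in\mathcal L(\boldsymbol\rho,(2,\dots,2))$ for some $\boldsymbol\rho$.*

Part (i) is the limit in Theorem 4.1 of CPFN, rewritten in nested form. The converses (ii) and (iii) are new. By Proposition 3.1, (i) and (ii) solve the nesting problem explicitly whenever each cluster is logistic or is an arbitrary non-comonotone pair. They also give a sharp constraint on tail dependence.

**Corollary 4.1.** *Let (1.3) be a stdf and $\alpha\in(0,1]$. Suppose that two clusters each contain a pair with tail dependence coefficient at most $2-2^\alpha$. Then the coefficient between these clusters is at most $2(1-\alpha)/(2-\alpha)$, and this bound is attained.*

For $\alpha<1$ the bound exceeds $2-2^\alpha$. Dependence can therefore be stronger between clusters than within them, which the nested logistic model forbids.

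## 5. Insights into modeling

**Example 5.1 (A non-logistic outer function).** In (4.1), take $K=2$, $m_1=m_2=2$, $W_1=W_2=1$ and $\rho_1=\rho_2=1/\theta$ with $\theta>1$. Integration gives the symmetric stdf

$$
\ell_0(y_1,y_2)=y_1+\frac{y_1^{1-\theta}y_2^{\theta}}{2\theta-1},\qquad y_1\ge y_2 .
$$

It can join any two bivariate stdfs with $s^*\ge\theta$.

**Example 5.2 (Student blocks).** A stable mixture satisfies $\ell(\mathbf e_1+y\mathbf e_2)\le(1+y^{1/\rho})^\rho=1+o(y)$ as $y\downarrow0$. This forces $\mathrm E(W_2;W_1=0)=0$. The condition fails for the extremal $t$ model, where $W_i$ is proportional to a power of the positive part of a Gaussian variable. A block with a nonsingular Student copula is therefore asymptotically independent of the remaining variables in every nested copula.

**Example 5.3 (Clayton–logistic blocks).** In CPFN, a Clayton generator $\psi$ makes a cluster asymptotically independent of the others. Suppose the cluster's stdf is logistic with parameter $\vartheta>1$. Its copula is then also Archimedean with generator $\psi(t^{1/\vartheta})$, and in this parametrization (1.1) allows asymptotic dependence. The intrinsic obstruction is the one in Theorem 4.1, which concerns the attractor.

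Theorem 3.1 also applies to discrete choice. Let $(\varepsilon_0,\dots,\varepsilon_d)$ have a density, and let option $i$ have utility $v_i+\varepsilon_i$, with $v_0=0$. Write $P_i(\mathbf v)$ for the probability that option $i$ is best, and $\pi_i(\mathbf v)$ for the same probability when option 0 is removed. Option 0 is *irrelevant* if $P_i=(1-P_0)\pi_i$ on $\mathbb R^d$ for $i=1,\dots,d$. The generalized extreme-value (GEV) models of McFadden (1978) are those with

$$
\pi_i(\mathbf v)=\frac{\partial}{\partial v_i}\,\frac1s\log\ell\big(e^{s(\mathbf v+\mathbf c)}\big)
$$

for some stdf $\ell$, $s>0$ and $\mathbf c\in\mathbb R^d$. They admit an irrelevant option, namely one with an independent Gumbel error of scale $1/s$. The converse holds with no assumption on the dependence between errors.

**Corollary 5.1.** *If option 0 is irrelevant, then $(\pi_1,\dots,\pi_d)$ is a GEV model.*

We finish with the two standard Gaussian models. Let $\mathbf N$ be Gaussian in $\mathbb R^d$, $d\ge2$, with positive definite covariance $\Sigma$, and put

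$$
\Theta=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.
$$

The Hüsler–Reiss stdf has $W_i=e^{N_i}/\mathrm E(e^{N_i})$, and $\Theta$ is its precision matrix. The probit model has errors $(\varepsilon_1,\dots,\varepsilon_d)=\mathbf N$.

**Theorem 5.1.** *The following are equivalent.*

*(a) $\Theta_{ij}\le0$ for all $i\ne j$, that is, $\Theta$ is a graph Laplacian.*

*(b) The Hüsler–Reiss stdf is a stable mixture, and so can be nested.*

*(c) The probit model is a GEV model.*

Condition (a) is the extremal total positivity of Röttger, Engelke and Zwiernik (2023). For $d=3$, it says that the variogram $\operatorname{var}(N_i-N_j)$ satisfies the triangle inequality. It holds in every dimension when $\Sigma$ is diagonal. Since $\pi_1$ determines the law of $(\varepsilon_i-\varepsilon_1)_i$, condition (a) yields a max-stable vector with Gumbel margins whose differences are exactly jointly Gaussian.

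## 6. Discussion

When every $h_k$ is the sum, Corollary 3.1 reduces to the theorem of McNeil and Nešlehová (2009) for $K=1$, and to the multivariate Williamson theorem of Ressel (2018) for general $K$. There the scale functions are given, whereas Theorem 3.1 derives their form. The transforms $\ell^{[\rho]}$ are familiar from identifiability questions (Chatelain, Fougères and Nešlehová, 2020; Dietrich and Trutschnig, 2026). Herrmann et al. (2026) show that they are the only distortions that preserve all stdfs. Theorem 4.1 shows that they are unavoidable even for nesting one fixed stdf.

For $K=1$, Definition 3.1 is the analogue for extremes of a problem on linear forms posed by Eaton (1981). The moment identity in Remark 3.1 is classical in that setting, and Koldobsky (2011) obtained a logarithmic representation without moments. For extremes, (3.2) gives a strictly positive exponent. This is stronger than a logarithmic representation $H(\mathbf v)=\mathrm E\max_i(v_i+\varepsilon_i)$: by Theorem 5.1, the latter can hold with $s^*(h)=0$.

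Laws of the form (3.1) with $K=1$ were studied in choice theory by Robertson and Strauss (1981) and Lindberg, Eriksson and Mattsson (1995). Corollary 5.1 does for GEV models what Yellott (1977) did for the logit model with independent, identically distributed errors. GEV models are known to approximate additive random utility models (Dagsvik, 1995; Fosgerau, McFadden and Bierlaire, 2013). Daly (n.d.) announces an exact equivalence for a class of models that he calls invariant. With the definitions used here, Theorem 5.1 shows that exact equivalence does not extend to all additive models.

Two points remain open. For unsaturated clusters of size three or more, Theorem 3.2 is an exact criterion, but we have no closed form like (4.1) for its solutions. Also, the gain in (3.2) is not shown to be uniform in the dimension, so the results do not cover infinite clusters.

## References

Capéraà, P., Fougères, A.-L. and Genest, C. (2000). Bivariate distributions with given extreme value attractor. *J. Multivariate Anal.* 72, 30–49.

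Charpentier, A., Fougères, A.-L., Genest, C. and Nešlehová, J. G. (2014). Multivariate Archimax copulas. *J. Multivariate Anal.* 126, 118–136.

Chatelain, S., Fougères, A.-L. and Nešlehová, J. G. (2020). Inference for Archimax copulas. *Ann. Statist.* 48, 1025–1051.

Chatelain, S., Perreault, S., Fougères, A.-L. and Nešlehová, J. G. (2022). Clustered Archimax copulas. arXiv:2210.15622.

Dagsvik, J. K. (1995). How large is the class of generalized extreme value random utility models? *J. Math. Psych.* 39, 90–98.

Daly, A. (n.d.). Properties of random utility discrete choice models. Abstract, SWOV library catalogue.

Dietrich, N. and Trutschnig, W. (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

Eaton, M. L. (1981). On the projections of isotropic distributions. *Ann. Statist.* 9, 391–400.

Fosgerau, M., McFadden, D. and Bierlaire, M. (2013). Choice probability generating functions. *J. Choice Model.* 8, 1–18.

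Fougères, A.-L., Nolan, J. P. and Rootzén, H. (2009). Models for dependent extremes using stable mixtures. *Scand. J. Stat.* 36, 42–59.

Genest, C., Quesada Molina, J. J. and Rodríguez Lallena, J. A. (1995). De l'impossibilité de construire des lois à marges multidimensionnelles données à partir de copules. *C. R. Acad. Sci. Paris* 320, 723–726.

Gudendorf, G. and Segers, J. (2010). Extreme-value copulas. In *Copula Theory and Its Applications*, 127–145. Springer.

Herrmann, K., Hofert, M., Mailhot, M. and Sadr, N. (2026). Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079.

Hofert, M., Huser, R. and Prasad, A. (2018). Hierarchical Archimax copulas. *J. Multivariate Anal.* 167, 195–211.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

Koldobsky, A. (2011). Positive definite functions and stable random vectors. *Israel J. Math.* 185, 277–292.

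Lindberg, P. O., Eriksson, E. A. and Mattsson, L.-G. (1995). Invariance of achieved utility in random utility models. *Environ. Plan. A* 27, 121–142.

McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 75–96. North-Holland.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

Ressel, P. (2013). Homogeneous distributions—and a spectral representation of classical mean values and stable tail dependence functions. *J. Multivariate Anal.* 117, 246–256.

Ressel, P. (2018). A multivariate version of Williamson's theorem, $\ell_1$-symmetric survival functions, and generalized Archimedean copulas. *Depend. Model.* 6, 356–368.

Ressel, P. (2022). Stable tail dependence functions – some basic properties. *Depend. Model.* 10, 225–235.

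Robertson, C. A. and Strauss, D. J. (1981). A characterization theorem for random utility variables. *J. Math. Psych.* 23, 184–189.

Röttger, F., Engelke, S. and Zwiernik, P. (2023). Total positivity in multivariate extremes. *Ann. Statist.* 51, 962–1004.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. *Biometrika* 77, 245–253.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15, 109–144.

## Appendix A: Proofs of Section 3

### A.1. Auxiliary results

We repeatedly use that $H$ is nondecreasing and that $H(\mathbf v+t\mathbf 1)=H(\mathbf v)+t$. The first lemma contains the key estimate.

**Lemma A.1.** *Let $h$ be a scale function in dimension $d$, and let $m=2^d-1$. For each box $B=(\mathbf a,\mathbf b]$ there are reals $c_j(B)$ and probability measures $\beta_j$ on $[0,|B|]$ such that, for all smooth $G:\mathbb R\to\mathbb R$ and $g=-G'$,*

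$$
\Delta_BG(H)=\sum_{j=0}^{m-1}c_j(B)\int g^{(j)}\{H(\mathbf a)+t\}\,\beta_j(dt). \tag{A.1}
$$

*They are unchanged when $B$ is translated along $\mathbf 1$, and $c_0(B)=\omega(B)$. If $h$ is admissible, there are $\delta,L>0$ such that*

$$
\sum_j|c_j(B)|\le L\,\omega(B)\qquad\text{whenever }|B|\le\delta. \tag{A.2}
$$

*Proof.* List the values of $H-H(\mathbf a)$ at the vertices of $B$ as $t_0,\dots,t_m$, with repetitions. They lie in $[0,|B|]$ and are invariant under translation along $\mathbf 1$. Put $F=G\{H(\mathbf a)+\cdot\}$. Newton's interpolation formula gives

$$
F(t_i)=F(t_0)+\sum_{j=0}^{m-1}F[t_0,\dots,t_{j+1}]\prod_{l=0}^{j}(t_i-t_l).
$$

By the Hermite–Genocchi formula, the divided difference $F[t_0,\dots,t_{j+1}]$ equals $\int F^{(j+1)}d\beta_j/(j+1)!$ for a probability measure $\beta_j$ on $[0,|B|]$ that depends only on the nodes. The signs in $\Delta_B$ sum to zero, so $F(t_0)$ cancels and (A.1) follows. The choice $G(r)=-r$ gives $c_0(B)=\omega(B)$.

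Now let $h$ be the scale function of a cluster $\mathbf X$, and let $N$ be an independent standard normal variable. The vector $\log\mathbf X+N\mathbf 1$ has survival function $G(H)$, where $G$ is the survival function of $\log X_1+N$. The density $g=-G'$ is smooth and all its derivatives are integrable.

Applying (A.1) to the translates of $B$ shows that

$$
f(r)=\sum_jc_j(B)\int g^{(j)}(r+t)\,\beta_j(dt)\ge0\qquad\text{for all }r .
$$

Since $\int g^{(j)}=0$ for $j\ge1$, it follows that $\|f\|_1=\int f=\omega(B)$.

The functions $g,\dots,g^{(m-1)}$ are linearly independent, because the Fourier transform of $g$ does not vanish near $0$. Hence there is $\eta>0$ with $\|\sum_jc_jg^{(j)}\|_1\ge\eta\sum_j|c_j|$ for all real $c_j$. Also $\|g^{(j)}(\cdot+t)-g^{(j)}\|_1\le t\|g^{(j+1)}\|_1$ for $t\ge0$. Therefore

$$
\omega(B)=\|f\|_1\ge\Big(\eta-|B|\max_{j\le m}\|g^{(j)}\|_1\Big)\sum_j|c_j(B)|,
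$$

which proves (A.2). ∎

For admissible $h$ and boxes with $|B|\le\delta$ and $\omega(B)>0$, define $\tilde q_B(s)=\sum_jc_j(B)s^j/\omega(B)$.

**Lemma A.2.** *If $h$ is admissible, $\mathcal Q(h)$ is a nonempty compact set of polynomials of degree less than $m$ with $q(0)=1$. The distance from $\tilde q_B$ to $\mathcal Q(h)$ tends to zero uniformly as $|B|\to0$.*

*Proof.* The vector $\log\mathbf X+N\mathbf 1$ above gives positive probability to arbitrarily small boxes. These have $\omega(B)>0$ by (A.1) and (A.2). By (A.2), the $\tilde q_B$ have bounded coefficients. Taking $g(r)=e^{s\{r-H(\mathbf a)\}}$ in (A.1) gives $q_B(s)=\tilde q_B(s)+O(|B|)$ for each $s$. Thus $\mathcal Q(h)$ is the intersection, over $\epsilon\in(0,\delta]$, of the closures of $\{\tilde q_B:|B|\le\epsilon\}$. These closures are nested, nonempty and compact, which proves both claims. ∎

**Lemma A.3.** *Let $h_1,\dots,h_K$ be admissible. Let $G:\mathbb R^K\to\mathbb R$ be Borel, locally bounded and continuous from above, and put $\mu=(-1)^K\partial_1\cdots\partial_KG$ in the sense of distributions. Then $\Delta_BG(H_1,\dots,H_K)\ge0$ for all boxes $B$ if and only if*

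$$
q_1(\partial_1)\cdots q_K(\partial_K)\mu\ge0\qquad\text{for all }q_k\in\mathcal Q(h_k).
$$

*Proof.* Both conditions are invariant under translations of $G$. They therefore pass to $G_\epsilon=\int G(\cdot+\mathbf t)\chi_\epsilon(\mathbf t)\,d\mathbf t$, where $\chi_\epsilon$ is a smooth probability density supported in $(0,\epsilon)^K$. They also pass back, since $G_\epsilon\to G$ pointwise and locally boundedly. So assume that $G$ is smooth.

Let $B=B_1\times\dots\times B_K$ with $|B|\le\delta$, and put $r_k=H_k(\mathbf a_k)$. Apply Lemma A.1 in each variable. If some $\omega_k(B_k)$ vanishes, then $\Delta_BG(H_1,\dots,H_K)=0$. Otherwise

$$
\Delta_BG(H_1,\dots,H_K)=\prod_k\omega_k(B_k)\,\Big[\Big\{\prod_k\tilde q_{B_k}(\partial_k)\mu\Big\}(\mathbf r)+O(|B|)\Big], \tag{A.3}
$$

uniformly for $\mathbf r$ in bounded sets.

For necessity, fix $\mathbf r$ and symbols $q_k$. Choose shrinking boxes with $\tilde q_{B_k}\to q_k$, translate them so that $H_k(\mathbf a_k)=r_k$, and pass to the limit in the bracket of (A.3).

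For sufficiency, split a fixed box $B$ by a grid of mesh $\epsilon$. By Lemma A.2, the bracket is at least $-o(1)$ as $\epsilon\to0$, uniformly over the cells. The weights $\prod_k\omega_k$ of the cells are nonnegative by (A.2), and by additivity they sum to $\prod_k\omega_k(B_k)$. Summing over the cells and letting $\epsilon\to0$ finishes the proof. ∎

**Lemma A.4.** *Let $\mu$ be a finite measure on $\mathbb R^K$, and let $q$ be a real polynomial with $q(\mathbf 0)=1$ and $\tau=q(\partial)\mu\ge0$. Then $\tau$ is a measure with the same mass as $\mu$, and*

$$
\int e^{\mathrm i\boldsymbol\xi\cdot\mathbf r}d\tau=q(-\mathrm i\boldsymbol\xi)\int e^{\mathrm i\boldsymbol\xi\cdot\mathbf r}d\mu .
$$

*If $K=1$, $\mu\neq0$ and $\int e^{-pr}d\mu<\infty$, then $q(p)>0$.*

*Proof.* A nonnegative distribution is a Radon measure. Take a smooth, compactly supported cutoff $\chi\ge0$ with $\chi_n=\chi(\cdot/n)\uparrow1$. For smooth $f$ we have $\int f\chi_n\,d\tau=\int q(-\partial)(f\chi_n)\,d\mu$, and the derivatives of $\chi_n$ are $O(1/n)$. Let $n\to\infty$, first with $f=1$ and then with $f=e^{\mathrm i\boldsymbol\xi\cdot\mathbf r}$. Finally, $f=e^{-pr}$ gives $q(p)\int e^{-pr}d\mu=\int e^{-pr}d\tau>0$. ∎

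### A.2. Proofs of Theorem 3.2 and of (3.2)

*Part (ii).* Put $G(\mathbf r)=\Phi(e^{\mathbf r})$, so that $\mu$ is the law of $\log\mathbf T$. The function $G(H_1,\dots,H_K)$ is continuous from above. It tends to $0$ when one coordinate tends to $\infty$, and to $1$ when all tend to $-\infty$. It is thus a survival function exactly when its box differences are nonnegative. Lemmas A.3 and A.4 and the uniqueness of Fourier transforms give the claim.

*Part (i) and (3.2).* Let $z\in(0,\infty]$ be the smallest positive zero of a symbol of $h$. It is positive, and attained if finite, because $\mathcal Q(h)$ is compact and $q(0)=1$.

*Step 1: $s^*(h)\ge z$.* Fix $s\in(0,z)$. By compactness, there is $\epsilon>0$ such that $q\ge\epsilon$ on $[-\epsilon,s]$ for all symbols. Choose a smooth $\zeta:\mathbb R\to[-\epsilon,s]$ equal to $s$ on $(-\infty,0]$ and to $-\epsilon$ on $[1,\infty)$. For $A\ge1$, consider the probability density

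$$
g(r)\propto\exp\Big\{\int_0^r\zeta(u/A)\,du\Big\}.
$$

Induction on $j$ gives $g^{(j)}(r)=\{\zeta(r/A)^j+O(1/A)\}g(r)$, uniformly in $r$. Hence, for $A$ large,

$$
q(\partial)g(r)=[q\{\zeta(r/A)\}+O(1/A)]\,g(r)\ge0
$$

for all $r$ and all symbols $q$.

By Lemma A.3, $\psi\circ h$ is a survival function, where $\psi(t)=\int_{\log t}^\infty g$. For $t\le1$ we have $\psi(t)=1-ct^s$ with $c>0$. The componentwise minimum of $n$ independent vectors with this law, multiplied by $(cn)^{1/s}$, has survival function

$$
\psi^n\{h(\mathbf x)(cn)^{-1/s}\}\longrightarrow\exp\{-h^s(\mathbf x)\}.
$$

The limit is continuous and has the correct boundary limits, so it is a survival function. By (F1), $h^{[s]}$ is a stdf.

*Step 2: moments.* Let $\mathbf X$ be any cluster with scale function $h$ and $\mathrm E(X_1^{-p})<\infty$. The negative moments of all orders in $[0,p]$ are then finite. Apply Lemmas A.3 and A.4 to the law of $\log X_1$. Every symbol is positive on $[0,p]$, so $z>p$. Together with Step 1, this proves (3.2).

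*Step 3: $s^*(h)\le z$.* If $h^{[s]}$ is a stdf, then $e^{-h^s}$ is the survival function of a cluster with $\mathrm E(X_1^{-p})<\infty$ for all $p\in[0,s)$. Step 2 gives $z\ge s$.

*Step 4: degree.* For $d=1$ the only symbol is $1$. For $d\ge2$, Step 1 allows us to assume that $h$ is a stdf, since passing to $h^{[s]}$ preserves degrees. If $Z\sim\mathrm{Beta}(1,d-1)$, then

$$
\mathrm E(Z^{\mathrm i\xi})=1/\kappa_d(-\mathrm i\xi). \tag{A.4}
$$

By (F2) and part (ii), $q(-\mathrm i\xi)/\kappa_d(-\mathrm i\xi)$ is a characteristic function for every symbol $q$. It is bounded, so $\deg q\le d-1$. ∎

### A.3. Proofs of Proposition 3.1, Corollary 3.1 and Theorem 3.1

*Proof of Proposition 3.1.* (i) Where $\ell(\mathbf x)=\sum_ia_ix_i$, we have

$$
\partial_1\cdots\partial_d\,\ell^s=s\,\kappa_d(s)\,\ell^s\;\partial_1\cdots\partial_d\log\ell,
$$

and $(-1)^{d-1}\partial_1\cdots\partial_d\log\ell>0$. Boxes shrinking to a point of this region give the symbol $\kappa_d$. For density, approximate $\mathbf W$ in $L^1$ by finitely valued nonnegative vectors with unit means. The resulting stdfs are piecewise linear. Mixing them with a small multiple of the sum makes all slopes positive.

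(ii) If $h\ne\max$, then $h(\mathbf 1)>1$. If $h^{[s]}$ is a stdf, then $h^s(\mathbf 1)\le d$. Hence $s^*(h)<\infty$. For $d=2$, Theorem 3.2(i) gives a symbol of $h^{[s^*(h)]}$ of degree at most one with $q(0)=1$ and $q(1)=0$. This symbol is $\kappa_2$. ∎

*Proof of Corollary 3.1.* The vector $(\mathbf X_k^{s_k})_k$ is clustered with scale functions $\ell_k=h_k^{[s_k]}$. Let $\mathbf T$ and $\Phi$ refer to this vector. By Theorem 3.2(ii), $\prod_k\kappa_{d_k}(-\mathrm i\xi_k)\,\mathrm E(\prod_kT_k^{\mathrm i\xi_k})$ is the characteristic function of some vector $\log\mathbf R$. By (A.4),

$$
\mathbf T\overset{d}{=}(R_1Z_1,\dots,R_KZ_K), \tag{A.5}
$$

where $\mathbf R$ and the $Z_k\sim\mathrm{Beta}(1,d_k-1)$ are independent. Thus (3.1) equals $\mathrm E\prod_k\{1-\ell_k(\mathbf x_k)/R_k\}_+^{d_k-1}$, the survival function of (1.1). The claim about pairs is Proposition 3.1(ii). ∎

*End of the proof of Theorem 3.1.* By (3.2), $\ell=h_k^{[s]}$ is a stdf, and $\mathbf X_k^s$ has survival function $\psi\circ\ell$. It remains to check that $\psi$ is an Archimedean generator. As $\ell\ne\max$, the cluster contains a non-comonotone pair. Applied to this pair, (A.5) shows that a positive power of $X_{k1}$ is distributed as $RZ$ with $Z$ uniform. The survival function of $RZ$ is continuous and convex with limit zero, so it decreases strictly while positive. Continuity and strict decrease carry over to $\psi$. ∎

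## Appendix B: Proofs of Section 4

If $\mathbf S$ is associated with $\tilde\ell$ as in (F2) and $Z\sim\mathrm{Beta}(1,d-1)$, then

$$
\max_ix_iS_i^{-\rho}\overset{d}{=}\tilde\ell^{[\rho]}(\mathbf x)\,Z^{-\rho}. \tag{B.1}
$$

### B.1. Proof of Theorem 4.1

(a)⇒(b). Let $\ell=\tilde\ell^{[\rho]}$ with $\rho<1$, and let $b=\mathrm E(Z^{-\rho})$. By (B.1), the vector $(\mathbf S^{-\rho}/b,1)$ generates the stdf $\ell_0\{\ell(\mathbf x),y\}$ with $\ell_0(r,y)=\mathrm E\max(rZ^{-\rho}/b,y)$. This $\ell_0$ is not the sum.

(b)⇒(c). Take the extreme-value copulas of $\ell_0$ and $\ell$. The limit in (c) is $2-\ell_0(1,1)>0$.

(c)⇒(a). For $0\le r\le1/t$, put

$$
\Lambda_t(r)=\{C_0(1-tr,1-t)-1+tr+t\}/t .
$$

These functions are nondecreasing, 1-Lipschitz, bounded by $1$ and zero at $0$. By the Arzelà–Ascoli theorem, along some sequence $t\downarrow0$ they converge locally uniformly to a function $\Lambda$ with $\Lambda(1)>0$.

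Let $(\mathbf U,U_0)$ have the nested copula, and let $r_t(\mathbf v)=\{1-C_1(\mathbf 1-te^{\mathbf v})\}/t$. Then $r_t\to e^H$, where $H(\mathbf v)=\log\ell(e^{\mathbf v})$, and

$$
t^{-1}\Pr(\mathbf U\le\mathbf 1-te^{\mathbf v},\,U_0>1-t)=1-\Lambda_t\{r_t(\mathbf v)\}.
$$

For a fixed box $B$ and small $t$, applying $\Delta_B$ to the left side gives

$$
t^{-1}\Pr[\log\{(\mathbf 1-\mathbf U)/t\}\in B,\ U_0>1-t].
$$

Dropping the event $U_0>1-t$ bounds this by $-\Delta_Br_t$. In the limit, with $G(r)=1-\Lambda(e^r)$,

$$
0\le\Delta_BG(H)\le-\Delta_Be^H\qquad\text{for all boxes }B.
$$

The measure $\mu=-G'$ is finite and nonzero. Lemma A.3, applied to $G(r)$ and to $-e^r-G(r)$, gives

$$
0\le q(\partial)\mu\le q(1)\,e^r\,dr\qquad\text{for all }q\in\mathcal Q(\ell).
$$

By Lemma A.4, $q(\partial)\mu\ne0$, so $q(1)>0$. Theorem 3.2(i) now excludes $s^*(\ell)=1$. Since $\ell$ is a stdf, $s^*(\ell)>1$. ∎

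### B.2. Proof of Theorem 4.2

(i) Take independent $\mathbf S_k$ associated with the $\tilde\ell_k$, independent of $\mathbf W$. By (B.1), (1.3) equals

$$
\mathrm E\Big(\max_{k\in\mathcal D_1}\max_i\frac{x_{ki}W_k}{b_kS_{ki}^{\rho_k}}\Big)+\sum_{k\in\mathcal D_2}\ell_k(\mathbf x_k).
$$

This is a sum of stdfs in disjoint sets of variables, and hence a stdf.

(ii) If $k\in\mathcal D_2$, then $\ell_k$ is saturated, so $s^*(\ell_k)=1$. By Theorem 4.1, every bivariate margin of $\ell_0$ involving $k$ is the sum. Any vector $\mathbf W'$ generating $\ell_0$ thus has $\min(W'_k,W'_l)=0$ almost surely for $l\neq k$. So $y_k$ splits off additively, and we may assume $\mathcal D_2=\emptyset$.

Let $\mathbf T$ have survival function $\Phi(\mathbf t)=\exp\{-\ell_0(\mathbf t^{\boldsymbol\rho})\}$. Since $\tilde\ell_k^{\rho_k}(\mathbf x_k)=\ell_k(\mathbf x_k^{\rho_k})$ and (1.3) is a stdf, $\Phi(\tilde\ell_1,\dots,\tilde\ell_K)$ is a survival function. Hence (A.5) holds.

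The variable $\max_ky_kT_k^{-\rho_k}$ is $\ell_0(\mathbf y)$ times a unit Fréchet variable. Its moment of order $\gamma\in(0,1)$ is therefore $\Gamma(1-\gamma)\ell_0^\gamma(\mathbf y)$. Put $A_k=R_k^{-\rho_k}$, and define a measure on the unit simplex by

$$
\sigma_\gamma(\cdot)=\mathrm E\big(\|\mathbf A\|_1^\gamma\,;\ \mathbf A/\|\mathbf A\|_1\in\cdot\big)/\Gamma(1-\gamma).
$$

By (A.5),

$$
\ell_0^\gamma(\mathbf y)=\int\mathrm E\Big\{\Big(\max_ky_kw_kZ_k^{-\rho_k}\Big)^\gamma\Big\}\,\sigma_\gamma(d\mathbf w).
$$

For $\mathbf y=\mathbf 1$ the integrand is at least $K^{-\gamma}$, so $\sigma_\gamma$ has mass at most $K^2$. Let $\gamma\uparrow1$ along a sequence for which $\sigma_\gamma$ converges weakly to some $\sigma$. The integrands converge uniformly in $\mathbf w$ to a continuous limit, by dominated convergence, because $\sum_ky_kZ_k^{-\rho_k}$ is integrable. Thus

$$
\ell_0(\mathbf y)=\int\mathrm E\Big(\max_ky_kw_kZ_k^{-\rho_k}\Big)\,\sigma(d\mathbf w).
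$$

Let $c>0$ be the mass of $\sigma$, draw $\mathbf w$ from $\sigma/c$, and set $W_k=cb_kw_k$. This gives (4.1), and $\mathbf y=\mathbf e_k$ gives $\mathrm E(W_k)=1$.

(iii) Sufficiency follows from (i) with logistic pairs. For necessity, keep one non-comonotone pair in each cluster, with stdf $\ell_k'$. The resulting margin of (1.3) is nested with the same $\ell_0$. Put $\rho_k=1/s^*(\ell'_k)\in(0,1]$. By Proposition 3.1(ii), $(\ell_k')^{[1/\rho_k]}$ is saturated, so (ii) applies. ∎

### B.3. Proof of Corollary 4.1

Apply the last argument to the two given pairs. Since $2^\alpha\le\ell_k'(1,1)\le2^{\rho_k}$, we have $\rho_k\ge\alpha$. If some $\rho_k=1$, the coefficient $\lambda$ between the clusters is zero.

Otherwise (4.1) holds with uniform $Z_k$ and $b_k=1/(1-\rho_k)$. Let $\eta_k$ be independent of everything else, equal to $1$ with probability $\alpha/\rho_k$ and to a copy of $Z_k^{-\rho_k}$ otherwise. Comparing Mellin transforms gives $Z_k^{-\rho_k}\overset d=\eta_kZ_k^{-\alpha}$. Absorbing $\eta_k/\mathrm E(\eta_k)$ into $W_k$, we may take $\rho_1=\rho_2=\alpha$. Jensen's inequality, applied conditionally on $\mathbf Z$, gives

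$$
\lambda=(1-\alpha)\,\mathrm E\min_{k=1,2}W_kZ_k^{-\alpha}\le(1-\alpha)\,\mathrm E\min_{k=1,2}Z_k^{-\alpha}=\frac{2(1-\alpha)}{2-\alpha}.
$$

Equality holds in Example 5.1 with $\theta=1/\alpha$ and logistic pairs of parameter $\theta$. For $\alpha=1$ it holds under independence. ∎

## Appendix C: Proofs of Section 5

### C.1. Proof of Corollary 5.1

Define

$$
H(\mathbf v)=\mathrm E\Big\{\max_{i\ge1}(v_i+\varepsilon_i)-\max_{i\ge1}\varepsilon_i\Big\},
$$

and define $\bar H$ in the same way with both maxima over $i\ge0$. The integrands are bounded by $\|\mathbf v\|_\infty$, and ties have probability zero. Hence both functions are $C^1$, with $\partial_iH=\pi_i$ and $\partial_i\bar H=P_i$. By assumption, $\nabla\bar H=(1-P_0)\nabla H$.

The $C^1$ map $\mathbf v\mapsto\mathbf v+\{r-H(\mathbf v)\}\mathbf 1$ sends $\mathbb R^d$ onto $\{H=r\}$, and its composition with $\bar H$ has zero gradient. So $\bar H=F(H)$ with $F(r)=\bar H(r\mathbf 1)$. Differentiating along $\mathbf 1$ gives

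$$
\Pr(\varepsilon_0-\varepsilon_i>v_i\text{ for all }i\ge1)=P_0(\mathbf v)=1-F'\{H(\mathbf v)\}.
$$

Put $X_i=e^{\varepsilon_0-\varepsilon_i}$ and $h(\mathbf x)=e^{H(\log\mathbf x)}$. The law of $h(\mathbf x)\min_iX_i/x_i$ is then the same for all $\mathbf x\in(0,\infty)^d$. As $\mathbf x$ approaches a nonzero boundary point, the minimum has a positive finite limit almost surely. So $h$ has a positive finite limit there, and $\mathbf X$ is a single cluster. With $c_i=\log h(\mathbf e_i)$, Theorem 3.1 gives $s>0$ and a stdf $\ell$ such that $H(\mathbf v)=s^{-1}\log\ell(e^{s(\mathbf v+\mathbf c)})$. ∎

### C.2. Proof of Theorem 5.1

We treat the two models together. For a scale function $h$, let $V=H$ if $p=0$ and $V=e^H$ if $p=1$. For nonempty $I\subseteq\{1,\dots,d\}$, let $\partial_I=\prod_{i\in I}\partial_i$.

**Lemma C.1.** *Let $p\in\{0,1\}$. Suppose that $V$ is smooth and that $w_I=(-1)^{|I|-1}\partial_IV\ge0$ for all nonempty $I$. Then $s^*(h)>p$ if and only if there is $L<\infty$ such that, for all disjoint nonempty $I$ and $J$,*

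$$
w_Iw_J\le L\,w_{I\cup J}\qquad\text{on }E=\{\mathbf v:\max\mathbf v=0\}. \tag{C.1}
$$

*Proof.* On $E$ we have $0\le H\le\log h(\mathbf 1)$. Put $V_s=e^{sH}$ and $w_{I,s}=(-1)^{|I|-1}\partial_IV_s$. Faà di Bruno's formula, with the sum taken over the partitions $\mathcal P$ of $I$, reads

$$
(-1)^{|I|-1}\partial_If(V)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}f^{(|\mathcal P|)}(V)\prod_{D\in\mathcal P}w_D. \tag{C.2}
$$

Assume (C.1). Each product in (C.2) is then at most a constant times $w_I$ on $E$. Write $V_s=f_s(V)$, with $f_s(u)=e^{su}$ if $p=0$ and $f_s(u)=u^s$ if $p=1$. For $j\ge2$, $f_s^{(j)}/f_s'\to0$ uniformly on $V(E)$ as $s\downarrow p$. So for some $s>p$, all the $w_{I,s}$ are nonnegative on $E$, and hence everywhere by translation along $\mathbf 1$. Formula (C.2) for $V_s$ and $f(u)=-e^{-u}$ gives $(-1)^d\partial_1\cdots\partial_de^{-V_s}\ge0$. Thus $e^{-h^s}$ is a survival function, and $h^{[s]}$ is a stdf.

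Conversely, let $h^{[s]}$ be a stdf with $s>p$. Then $w_{I,s}\ge0$ by (F1). We have $V=f(V_s)$, with $f(u)=s^{-1}\log u$ if $p=0$ and $f(u)=u^{1/s}$ if $p=1$. In both cases $(-1)^{j-1}f^{(j)}>0$ for all $j\ge1$. By (C.2), on $E$ the function $w_I$ lies between positive multiples of $\sum_{\mathcal P}\prod_{D\in\mathcal P}w_{D,s}$. The product of these sums for $I$ and $J$ consists of some of the terms of the sum for $I\cup J$. This gives (C.1). ∎

*Reduction.* For the probit model, take $p=0$, $\mathrm E(\mathbf N)=\mathbf 0$ and $V(\mathbf v)=\mathrm E\max(\mathbf v+\mathbf N)$. Centering is harmless because a mean only shifts $\mathbf c$. For the Hüsler–Reiss model, take $p=1$, $\mathrm E(e^{N_i})=1$ and $V(\mathbf v)=\mathrm E\,e^{\max(\mathbf v+\mathbf N)}$.

In each case $V$ is smooth and defines a scale function $h$. Statement (b) says that $s^*(h)>1$. Statement (c) says that $H(\mathbf v)=s^{-1}\log\ell(e^{s(\mathbf v+\mathbf c)})$, after absorbing a constant into $\mathbf c$. Sending all but one coordinate to $-\infty$ gives $\mathbf c=\mathbf 0$, so (c) says that $s^*(h)>0$. It therefore suffices to compute the $w_I$ and show that (a) is equivalent to (C.1).

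Let $\varphi$ be the density of $\mathbf N$. A Gaussian integration gives

$$
\nu(\mathbf y):=\int_{\mathbb R}e^{-pt}\varphi(\mathbf y-t\mathbf 1)\,dt=\exp\big(-\tfrac12\mathbf y^\top\Theta\mathbf y+\boldsymbol\beta^\top\mathbf y+\beta_0\big)
$$

for some $\boldsymbol\beta$ and $\beta_0$, and $\nu(\mathbf y+t\mathbf 1)=e^{-pt}\nu(\mathbf y)$. The matrix $\Theta$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

Put $\mathbf z=-\mathbf v$, so that $E$ becomes $\{\min\mathbf z=0\}$. We have $\partial_iV=\mathrm E\{e^{p(v_i+N_i)};\ v_i+N_i=\max(\mathbf v+\mathbf N)\}$. Substitute $t=z_i-N_i$ and $\mathbf y=\mathbf N+t\mathbf 1$, and then differentiate in the other variables of $I$. This gives

$$
w_I=\int_{\Omega_I}\nu\ge0,\qquad\Omega_I=\{\mathbf y\le\mathbf z:\ \mathbf y_I=\mathbf z_I\},
$$

where the integral is over the coordinates outside $I$.

*(C.1) implies (a).* For $d=2$, (a) always holds. Let $d\ge3$ and suppose that $\Theta_{12}>0$. Take $\mathbf z=t(\mathbf e_1+\mathbf e_2)$ with $t\to\infty$, $I=\{1\}$ and $J=\{2,\dots,d\}$. Restricting the integrals to unit cubes next to $t\mathbf e_1\in\Omega_I$ and $t\mathbf e_2\in\Omega_J$ gives

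$$
w_Iw_J\ge\exp\{-t^2(\Theta_{11}+\Theta_{22})/2-O(t)\}.
$$

Since $w_{I\cup J}=\nu(\mathbf z)$, the ratio $w_Iw_J/w_{I\cup J}$ is at least $\exp\{\Theta_{12}t^2-O(t)\}$. This contradicts (C.1).

*(a) implies (C.1).* For $\mathbf y,\mathbf y'\in\mathbb R^d$, put $\mathbf y^+=\mathbf y\vee\mathbf y'$, $\mathbf y^-=\mathbf y\wedge\mathbf y'$ and $D=\{i:y_i>y_i'\}$. Expanding the quadratic form gives

$$
\nu(\mathbf y)\nu(\mathbf y')=\nu(\mathbf y^+)\nu(\mathbf y^-)\exp\Big\{\sum_{i\in D,\,j\notin D}\Theta_{ij}(y_i^+-y_i^-)(y_j^+-y_j^-)\Big\}. \tag{C.3}
$$

The graph with edges $\{ij:\Theta_{ij}<0\}$ is connected, since otherwise the indicator of a component would lie in the kernel of $\Theta$. Let $c>0$ be the smallest value of $-\Theta_{ij}$ over its edges.

For almost every $(\mathbf y,\mathbf y')\in\Omega_I\times\Omega_J$, we have $I\subseteq D\subseteq J^c$, so some edge leaves $D$. The last factor in (C.3) is then at most $\exp\{-c(\min\mathbf y^+-\max\mathbf y^-)_+^2\}$. For fixed $D$, the map $(\mathbf y,\mathbf y')\mapsto(\mathbf y^+,\mathbf y^-)$ only permutes the free coordinates, and its image lies in $\{\mathbf y^+\in\Omega_{I\cup J},\ \mathbf y^-\le\mathbf y^+\}$. Sum over $D$ and substitute $\mathbf y^-=\mathbf u+(\min\mathbf y^+)\mathbf 1$, noting that $\min\mathbf u\le0$. This yields

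$$
w_Iw_J\le2^dL_0\int_{\Omega_{I\cup J}}e^{-p\min\mathbf y}\,\nu(\mathbf y), \tag{C.4}
$$

where

$$
L_0=\int_{\min\mathbf u\le0}\nu(\mathbf u)e^{-c(-\max\mathbf u)_+^2}\,d\mathbf u
=\mathrm E\Big\{e^{p\max\mathbf N}\int_{-\infty}^{\max\mathbf N-\min\mathbf N}e^{-pr-c(-r)_+^2}\,dr\Big\}<\infty .
$$

If $p=0$, or if $I\cup J=\{1,\dots,d\}$, then (C.4) is (C.1).

In the remaining case, put $A=I\cup J$ and define probability densities on $\mathbb R^{A^c}$ by

$$
f_1(\mathbf u)\propto\nu(\mathbf z_A,\mathbf u)\,1\{\mathbf u\le\mathbf z_{A^c}\},\qquad f_0(\mathbf u)\propto\nu(\mathbf 0_A,\mathbf u)\,1\{\mathbf u\le\mathbf 0\}.
$$

Since $\mathbf z\ge\mathbf 0$, (a) and (C.3) give $f_1(\mathbf u)f_0(\mathbf u')\le f_1(\mathbf u\vee\mathbf u')f_0(\mathbf u\wedge\mathbf u')$. By the Holley–Preston theorem (Karlin and Rinott, 1980, Theorem 2.2), this inequality implies $\int gf_1\le\int gf_0$ for every nonnegative nonincreasing $g$.

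Take $g(\mathbf u)=\exp\{(-\min\mathbf u)_+\}$, which bounds $e^{-\min\mathbf y}$ at $\mathbf y=(\mathbf z_A,\mathbf u)$. The integral in (C.4) is then at most $w_A\int gf_0$. The density $f_0$ does not depend on $\mathbf z$. It is a truncated nondegenerate Gaussian density, because the proper principal submatrices of $\Theta$ are positive definite. Hence $\int gf_0<\infty$, and (C.1) follows. ∎
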